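# Sharp Limits of Learning Rate Scheduling for Noiseless $\ell_2$-Adversarial Least Squares

Claude

*Autonomous unpublished manuscript*

## Abstract

Sabelli (2026) derived a deterministic equivalent for streaming stochastic gradient descent (SGD) under $\ell_2$-adversarial training, and used it to study the Polyak stepsize and exact line search. We determine how well any learning rate schedule can do, for the last iterate on noiseless least squares with centered Gaussian data.

Suppose that the covariance $K$ is singular, that the target $X^\star$ lies in its range and that the initialization does not. Suppose also that the attack radius is below the threshold at which $X^\star$ stops minimizing the adversarial risk. For the deterministic equivalent, we show that the optimal asymptotic constant in a $1/k$ bound on the excess adversarial risk after $k$ samples is exactly $\frac14\operatorname{Tr}(K)\|X^\star\|^2$, whatever the radius. If the horizon is known in advance, the optimal excess risk is instead exponentially small. The Polyak stepsize has rate $1/k$ and misses the constant by a factor of at least $3/2$. Exact line search does not converge to the minimum.

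Two results also hold for SGD itself in fixed dimension. The lower bound holds in $L^3$ for every adaptive rule, with $\operatorname{Tr}K-\|K\|_{\rm op}$ in place of $\operatorname{Tr}K$. Line search fails almost surely if $\operatorname{Tr}K^2\ge16\|K\|_{\rm op}^2$. Finally, for the deterministic equivalent with power law spectrum, isotropic initialization and the same range of radii, we find the optimal rate with a known horizon and, except at one critical exponent, without one.

## 1 Introduction

Adversarial training fits a model to worst-case perturbations of its inputs [1]. For data $a\sim\mathcal N(0,K)$ in $\mathbb R^d$, noiseless labels $\langle X^\star,a\rangle$ and an attack of radius $\delta>0$, it minimizes

$$R(X)=\tfrac12\,\mathbb E\max_{\|\Delta\|\le\delta}\big(\langle X,a+\Delta\rangle-\langle X^\star,a\rangle\big)^2=\tfrac12\big(r^2+2c_0\delta rn+\delta^2n^2\big),\tag{1}$$

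where $r=\|X-X^\star\|_K$, $n=\|X\|$ and $c_0=\sqrt{2/\pi}$.

Sabelli [2] showed that in high dimension, SGD on (1) follows a system of ODEs in the time $t=k/d$. From this system he obtained two idealized learning rates, each optimal for one step, and compared them at a fixed state. That comparison gives no convergence rate for either rule, and it leaves open how much a different schedule could gain.

The answer is most interesting below the threshold $\delta_-$ of (3), where $X^\star$ itself minimizes $R$. Near $X^\star$ the risk grows linearly in directions that the data explore, and quadratically in directions that they do not. The attack leaves a residual of size $\delta\|X^\star\|$, so the gradient noise does not vanish at the optimum. A small learning rate $\gamma$ therefore costs an excess risk of about $\frac12\gamma\delta^2\|X^\star\|^2\operatorname{Tr}(K)/d$. In return, it shrinks the squared norm of the unexplored part of the initialization at rate $2\gamma\delta^2$. Balancing the two gives a constant that is free of $\delta$. We prove that no schedule improves on it, however irregular the schedule is.

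**Main contributions.** Let $E=R-\min R$ and $0<\delta<\delta_-$. We consider a singular covariance (Assumption 1, where $p=0$) and a power law covariance with spectral exponent $p$ and signal exponent $b>1$ (Assumption 2).

- For the deterministic equivalent, the infimum of $\limsup_t tE(t)$ over all schedules is $C_\star=\frac14(1-p)_+\|X^\star\|^2\operatorname{Tr}(K)/d$ (Theorem 3.1).
- We give matching upper and lower bounds for the deterministic equivalent when the horizon $T$ is known (Theorem 3.2).
- For $p<1$, both idealized rules of [2] are suboptimal. For singular $K$ and small $\delta$, exact line search moves the kernel component of the initialization by only $O(\delta)$ (Theorems 4.1 and 4.2).
- For singular $K$, we prove versions of the lower bound and of the failure of line search directly for SGD (Theorems 3.3 and 4.2).

| Deterministic equivalent, $\delta<\delta_-$ | singular $K$ | power law, $p<1$ |
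|---|---|---|
| exact line search | $E\not\to0$ | $E\ne o(t^{-1/2})$ |
| $\limsup tE$, Polyak stepsize | $\ge\frac32C_\star$ | $\ge\frac{3+p}2C_\star$ |
| $\limsup tE$, infimum over schedules | $C_\star$ | $C_\star$ |
| optimal $E(T)$, known horizon | $e^{-\Theta(T)}$ | $\asymp T^{-\min(1+b,\,3+p)/2}$ |

All results concern the last iterate, with a scalar learning rate, a fixed radius and no weight decay. The upper bounds are proved for the deterministic equivalent only.

**Notation.** We write $\|Y\|_K^2=\langle Y,KY\rangle$ and $N=\|X^\star\|$. The positive constants $c,C$, and those implicit in $\asymp$, may depend on the problem but not on time. In statements about all schedules they do not depend on the schedule.

## 2 Related Work

**Adversarial least squares.** The closest work is [2], which builds on the deterministic equivalents of [3] and on the analysis of the Polyak stepsize and line search for standard training in [4]. The thresholds $\delta_\pm$ are due to Xing, Zhang and Cheng [5]. Xing, Song and Cheng [6] observed that the kinks of (1) disturb gradient descent, and proposed smoothing the attack. The quadratic majorization in Appendix C is the reweighting device used in [7].

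**The cost of an unknown horizon.** For Lipschitz convex functions, Kornowski and Shamir [8] proved that the last iterate loses a factor $\sqrt{\log T}$ when the horizon is unknown, confirming a conjecture of [9]. For noisy least squares, [10] proves a loss of nearly the condition number. Polynomial losses are known for the gradient norm in smooth optimization [11] and under heavy-tailed noise [12]. Our gap is exponential, occurs on a single instance that the schedule may know completely, and comes with an exact constant. Optimal schedules for standard regression with power law spectra are studied in [13].

**Nonsmooth optimization.** Two qualitative mechanisms used here are classical. Geometrically decaying steps converge linearly on functions that grow linearly away from their minimizers [14, 15]. Line search can converge to a nonoptimal point of a nonsmooth convex function [16, 17].

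### 2.1 Model Set-up

We take $X^\star\ne0$ and normalize $\|K\|_{\rm op}=1$, which amounts to rescaling $\delta$ and $\gamma$. Where $r,n>0$,

$$\nabla R=AK(X-X^\star)+BX,\qquad A=1+c_0\delta\frac nr,\qquad B=\delta^2+c_0\delta\frac rn.\tag{2}$$

The risk is strongly convex, since $2R=(r+c_0\delta n)^2+(1-c_0^2)\delta^2n^2$. These formulas make sense on any Hilbert space $\mathcal H$. We write $\nu$ for the spectral distribution of $K$ and $\tau_j=\int\lambda^j\,d\nu$. In finite dimension, $\tau_j=\operatorname{Tr}(K^j)/d$.

**Assumption 1 (Singular covariance).** The space is $\mathcal H=\mathbb R^d$, the target $X^\star$ lies in the range of $K$, and $r(X_0)>0$. The projection $\xi_0$ of $X_0$ onto $\ker K$ is nonzero. We set $p=0$ and write $\lambda_+$ for the least positive eigenvalue of $K$.

When $K$ is singular, an isotropic Gaussian $X_0$ meets the conditions on the initialization almost surely.

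**Assumption 2 (Power law).** The space is $\mathcal H=L^2(0,1)\oplus L^2(0,1)$, and $K$ multiplies both components by $u^\alpha$, where $u\in(0,1)$ and $\alpha>0$. The target is $X^\star=(u^{-\alpha\beta/2},0)$, and $X_0=\xi_0=(0,\varsigma)$ for a constant $\varsigma>0$. We set $p=1/\alpha$ and $\nu([0,\lambda])=\lambda^p$, and require $b:=p-\beta>0$.

This is the continuum form of the model $\lambda_j=(j/d)^\alpha$, $(x_j^\star)^2=\lambda_j^{-\beta}/d$ of [2, Section 6.1], with $X_0\sim\mathcal N(0,\varsigma^2I/d)$. The second component carries the initialization, which is asymptotically orthogonal to the signal. Unlike [2], we allow $\beta<0$.

The thresholds of [5] and [2, Section 6] are

$$\delta_-=\frac{c_0N}{\|K^{-1/2}X^\star\|}<1,\qquad \delta_+=\frac{\|KX^\star\|}{c_0\|X^\star\|_K}.\tag{3}$$

Under Assumption 1, the inverse is taken on the range and $\delta_->0$. Under Assumption 2, $\delta_->0$ if and only if $b>1$. For $p\le1$ this requires $\beta<0$.

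### 2.2 Algorithmic Set-up

With fresh samples $a_{k+1}$, the SGD update is

$$X_{k+1}=X_k-\frac{\gamma_k}d\,g_k,\qquad g_k=\ell_k\Big(s_ka_{k+1}+\delta\frac{X_k}{n_k}\Big),\tag{4}$$

where $s_k$ is the sign of $\langle X_k-X^\star,a_{k+1}\rangle$ and $\ell_k=|\langle X_k-X^\star,a_{k+1}\rangle|+\delta n_k$.

The *deterministic equivalent* consists of a mean $x(t)\in\mathcal H$ and a variance profile $v(t,\cdot)\in L^1(\nu)$. They start from $x(0)=X_0$ and $v(0)=0$, and solve

$$\dot x=-\gamma\big(AK(x-X^\star)+Bx\big),\qquad \dot v=-2\gamma(A\lambda+B)v+2\gamma^2R\lambda.\tag{5}$$

Here $r,n,R,A,B$ are evaluated at $X(t):=(x,\sqrt v)\in\mathcal H\oplus L^2(\nu)$. On the last summand, $K$ acts as multiplication by $\lambda$ and $X^\star$ is zero.

In finite dimension, (5) is the least squares case of the system (26) of [2], under the substitution $\mathscr V_{j,12}=x_jx_j^\star$ and $\mathscr V_{j,11}=x_j^2+v(\lambda_j)/d$. Its relation to SGD on bounded time intervals is [2, Theorem 3.4]. None of our proofs uses that theorem.

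A *schedule* is a positive, locally bounded, piecewise continuous function $\gamma$ on $[0,\infty)$. It may depend on the whole problem. Since (5) is deterministic, this includes feedback rules.

For $X'\in\mathcal H$ and $j=0,1$, the system gives

$$\tfrac d{dt}\langle X-X',K^j(X-X')\rangle=-2\gamma\langle K^j(X-X'),\nabla R\rangle+2\gamma^2\tau_{j+1}R.\tag{6}$$

With $G=\|\nabla R\|$, the chain rule then gives

$$\dot R=-\gamma G^2+\gamma^2R(A\tau_2+B\tau_1).\tag{7}$$

Let $\bar X$ minimize $R$. Minimizing the derivatives of $\|X-\bar X\|^2$ and of $R$ over $\gamma$ yields the two rules of [2, Section 5]:

$$\gamma^{\rm Polyak}=\frac{\langle X-\bar X,\nabla R\rangle}{2\tau_1R},\qquad\gamma^{\rm line}=\frac{G^2}{2R(A\tau_2+B\tau_1)}.\tag{8}$$

## 3 Optimal Rates over All Schedules

**Theorem 3.1 (Unknown horizon).** Suppose Assumption 1 or 2 holds and $0<\delta<\delta_-$. Then the solution of (5) satisfies

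$$\inf_\gamma\ \limsup_{t\to\infty}\ tE(t)=C_\star:=\tfrac14(1-p)_+\,\tau_1N^2.$$

If $2\delta^2\kappa>(1-p)_+$, the schedule $\gamma=\kappa/(1+t)$ has $tE(t)\to\frac12\kappa\delta^2\tau_1N^2$.

If $p>1$, put $\zeta_0=\frac12(1+\min(p,b))$. Then some schedule has $E=O(t^{-\zeta_0})$, and none has $E=o(t^{-\zeta_0})$.

The constant $C_\star$ is therefore approached by schedules that know only $\delta$ and $p$. Further knowledge of the problem does not lower it, but knowledge of the horizon can change the rate.

**Theorem 3.2 (Known horizon).** Let $0<\delta<\delta_-$, and let $E_{\rm opt}(T)$ be the infimum of $E(T)$ over all schedules in (5). As $T\to\infty$:

(a) under Assumption 1, $\log(1/E_{\rm opt}(T))\asymp T$;

(b) under Assumption 2, $E_{\rm opt}(T)\asymp T^{-\zeta}$, where $\zeta=\frac12\min(1+b,3+p)$.

The exponent in (b) stops improving once $b>2+p$. At that point the dominant error is the noise injected while erasing the initialization.

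The next theorem shows that the lower bound does not come from passing to the ODE. Call $(\gamma_k)$ *adaptive* if $\gamma_k\ge0$ and $X_k$ are measurable with respect to a filtration $\mathcal F_k$ such that $a_{k+1}$ is independent of $\mathcal F_k$. The rule may know $K$ and $X^\star$, and it need not be bounded.

**Theorem 3.3 (SGD in fixed dimension).** Suppose Assumption 1 holds and $0<\delta<\delta_-$. For every adaptive rule, the iterates (4) satisfy

$$\limsup_{k\to\infty}\ k\,\big(\mathbb E\,E(X_k)^3\big)^{1/3}\ \ge\ \tfrac14N^2(\operatorname{Tr}K-1).$$

Since $k=td$, this is the constant of Theorem 3.1 multiplied by $1-1/\operatorname{Tr}K$.

## 4 Polyak Stepsize and Exact Line Search

**Theorem 4.1 (Polyak stepsize).** Suppose Assumption 1 or 2 holds, with $p<1$ and $0<\delta<\delta_-$. With the Polyak stepsize, (5) satisfies

$$\limsup_{t\to\infty}tE(t)\ge\tfrac{3+p}2\,C_\star.$$

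Under Assumption 1, moreover, $E(t)\asymp1/t$ as $t\to\infty$.

**Theorem 4.2 (Exact line search).** Let $0<\delta<\delta_-$ and use the rule $\gamma^{\rm line}$.

(a) Under Assumption 1, the solution of (5) has $\lim_tE(t)>0$. Its component $\xi(t)$ in $\ker K$ satisfies $\sup_t\|\xi(t)-\xi_0\|\le C\delta\sqrt{R(X_0)}$.

(b) If in addition $\operatorname{Tr}K^2\ge16$, then SGD has $\lim_kE(X_k)>0$ almost surely, and $\mathbb E\sup_k\|\xi_k-\xi_0\|\le C\delta\sqrt{R(X_0)}$.

(c) Under Assumption 2 with $p<1$, the solution of (5) has $\limsup_t\sqrt t\,E(t)>0$.

In (a) and (b), $C$ depends only on $\lambda_+$ and on an upper bound $\theta_0<1$ for $\delta/\delta_-$.

Under Assumption 1 we have $R\ge\frac12\delta^2(N^2+\|\xi\|^2)$ by Lemma 5.3. As $\delta\to0$, part (a) therefore gives

$$\inf_t\frac{R(X(t))}{\min R}\ \ge\ 1+\frac{\|\xi_0\|^2}{N^2}-O(\delta).$$

The leading term can be arbitrarily large. It is the ratio attained by $X^\star+\xi_0$, the interpolator found by ordinary training. To leading order, adversarial training with exact line search gains no robustness over ordinary training. This holds even if all nonzero eigenvalues of $K$ are equal.

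For larger radii, a standard argument shows that the Polyak stepsize already has the optimal order.

**Proposition 4.3 (Larger radii).** Suppose Assumption 1 or 2 holds, and consider (5).

(a) If $\delta_-<\delta<\delta_+$, every schedule has $E(t)\ge c/(1+t)$, and the Polyak stepsize has $E(t)\le C/(1+t)$.

(b) If $\delta>\delta_+$, every schedule has $E(t)\ge ce^{-Ct}$, and the Polyak stepsize has $E(t)\le Ce^{-ct}$.

We do not treat the endpoints $\delta=\delta_\pm$, or the exact order for an unknown horizon when $p=1$.

## 5 Proofs of the Lower Bounds

**Outline of the section.** Section 5.1 collects estimates that hold for every schedule. Sections 5.2 to 5.4 prove the lower bounds of Section 3. Appendix A constructs the matching schedules, and Appendices B and C prove the results of Section 4.

### 5.1 Preliminaries

Put $Y=X-X^\star$, $D=\|Y\|^2$ and $Q=\langle Y,\nabla R\rangle$. Define

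$$\Gamma(t)=\int_0^t\gamma,\quad U(t)=\int_0^t\gamma A,\quad\Lambda(t)=\int_0^t\gamma B,\quad J(t)=\int_0^t2\gamma^2R\,e^{-2(\Lambda(t)-\Lambda(s))}\,ds.$$

From (1) and (2),

$$Ar\le\sqrt{2R},\qquad Bn\le\delta\sqrt{2R},\qquad G\le(1+\delta)\sqrt{2R}.\tag{9}$$

**Lemma 5.1 (Speed limit).** For every $\delta>0$ and every schedule, $r(t),n(t)\ge ce^{-Ct}$. If $T\ge1$ and $r(T)\le1$, then

$$\int_0^T\frac{\gamma^2R}{r^2}\le CT\qquad\text{and}\qquad U(T)\le CT.$$

*Proof.* Let $w=\gamma\sqrt{2R}/r$, so that $w\ge\gamma A$. By (6) and (9),

$$\tfrac d{dt}\log r^2\ge-2(1+\delta)w+\tau_2w^2\ge\tfrac12\tau_2w^2-C.\tag{10}$$

The same computation applies to $n$, with $\tau_1$ in place of $\tau_2$. Integrate, and use $U(T)^2\le T\int_0^Tw^2$. ∎

The vector field (5) is locally Lipschitz where $r,n>0$, and $\dot D\le C(\gamma+\gamma^2)(1+D)$. Hence solutions exist for all time. The same is true for the feedback rules below, because each one decreases either $R$ or $\|X-\bar X\|$.

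Write $x-X^\star=y+\xi$. Here $\xi$ is the component in $\ker K$ under Assumption 1, and the second component under Assumption 2. Put

$$Z=\|\xi\|^2,\qquad D_1=D-Z,\qquad Q_1=\langle Y-\xi,\nabla R\rangle=Q-A\|\xi\|_K^2-BZ.$$

Then

$$\dot D_1=-2\gamma Q_1+2\gamma^2\tau_1R.\tag{11}$$

At a coordinate with eigenvalue $\lambda$, let $e_{s,t}=\exp\big(-[\Lambda(t)-\Lambda(s)]-\lambda[U(t)-U(s)]\big)$. Variation of constants gives $\xi(t)=e_{s,t}\xi(s)$ and

$$y(t)=e_{s,t}y(s)-X^\star\!\int_s^te_{u,t}\frac BA\,dU(u),\qquad v(t)=e_{s,t}^2v(s)+\lambda\!\int_s^te_{u,t}^2\frac{2\gamma R}A\,dU(u).\tag{12}$$

To measure what remains of the error at time $s$, set $M_s(u)=\|e^{-uK}Y(s)\|_K$. This is nonincreasing in $u$, with $M_s(0)=r(s)$.

**Lemma 5.2 (Spectral bounds).** For every schedule, $Z\asymp e^{-2\Lambda}(1+U)^{-p}$. Furthermore:

(a) Under Assumption 1, $D_1\le r^2/\lambda_+$ and $M_s(u)\le e^{-\lambda_+u}r(s)$.

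(b) Under Assumption 2, put $\Psi_t(u)=u^{-1-b}+J(t)u^{-2-p}+e^{-2\Lambda(t)}u^{-1-p}$. Then

$$r(t)^2\ge c\,\Psi_t(1+U(t))\qquad\text{and}\qquad M_t(u)^2\le C\,\Psi_t(u).$$

If $b>1$, then $D_1=o(r)$ as $r\to0$, uniformly while $J$ is bounded.

*Proof.* Under Assumption 1, $Z=e^{-2\Lambda}\|\xi_0\|^2$, and $y$ and $v$ vanish at $\lambda=0$. This proves the claims in that case.

Under Assumption 2, the first component $x^{(1)}$ of $x$ starts at zero and solves $\dot x^{(1)}=\gamma A\lambda(X^\star-x^{(1)})-\gamma Bx^{(1)}$. Hence $0\le x^{(1)}\le(1-e^{-\lambda U})X^\star$. Together with (12), this gives the pointwise bounds

$$e^{-\lambda U}X^\star\le-y\le X^\star,\qquad\lambda Je^{-2\lambda U}\le v\le\lambda J,\qquad\xi=\varsigma e^{-\Lambda-\lambda U}.\tag{13}$$

The spectral measure of $X^\star$ is $p\lambda^{b-1}d\lambda$, and $d\nu=p\lambda^{p-1}d\lambda$. The bounds on $Z$, $r$ and $M_t$ now follow from $\int_0^1\lambda^{s-1}e^{-2\lambda u}d\lambda\asymp(1+u)^{-s}$.

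For the last claim, split $D_1$ at $\lambda=\varepsilon$. Below $\varepsilon$, use $y^2\le|y|X^\star$, $v\le\sqrt{J\lambda v}$ and Cauchy–Schwarz. The result is

$$D_1\le r^2/\varepsilon+C\big(\varepsilon^{(b-1)/2}+\sqrt J\,\varepsilon^{p/2}\big)r,$$

and $\varepsilon$ is arbitrary. ∎

From now on $\delta<\delta_-$, except in the proof of Proposition 4.3. Set

$$\theta=\delta/\delta_-,\qquad\omega=c_0\delta N,\qquad\sigma^2=\tau_1\delta^2N^2.$$

Since $\delta^2\|K^{-1/2}X^\star\|=\theta\omega$, we have

$$\delta^2|\langle Y,X^\star\rangle|\le\theta\omega\|y\|_K\le\theta\omega r.\tag{14}$$

**Lemma 5.3 (Shape of the risk).**

(a) We have $\bar X=X^\star$ and $\min R=\frac12\delta^2N^2$. Moreover $E\asymp r+D$, and

$$Q\ge E\ge(1-\theta)\omega r+\tfrac{1-c_0}2(r^2+\delta^2D).$$

(b) As $E\to0$, we have $Ar=\omega+O(E)$, $B=\delta^2+O(E)$, and

$$E=\omega r+\delta^2\langle y,X^\star\rangle+\tfrac12\delta^2D+O(E^2),$$

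$$Q=E+\tfrac12\delta^2D+O(E^2),\qquad Q_1\le E+\tfrac12\delta^2D_1+O(E^2).$$

(c) Under Assumption 1,

$$R\ge\tfrac12\delta^2(N^2+Z),\qquad Q_1\ge cr\sqrt R,\qquad G^2\ge cR.$$

Here $c$ depends only on $\lambda_+$ and on an upper bound $\theta_0<1$ for $\theta$.

*Proof.* Expanding $n^2=N^2+2\langle Y,X^\star\rangle+D$ gives

$$R-\tfrac12\delta^2N^2=\omega r+\delta^2\langle Y,X^\star\rangle+\tfrac12r^2+c_0\delta r(n-N)+\tfrac12\delta^2D.$$

Part (a) follows from (14), $|n-N|\le\sqrt D$, $r^2\le D$ and convexity.

The expansion of $n^2$ also shows that $n=N+O(E)$. Part (b) then follows from the last display, from $Q=Ar^2+B(\langle Y,X^\star\rangle+D)$, and from $Q_1\le Q-\delta^2Z$.

For (c), let $n_1=\|X-\xi\|\le n$. By convexity and (a),

$$\begin{aligned}Q_1\ge R(X)-R(X^\star+\xi)&=E(X-\xi)+c_0\delta r(n-n_1)\\&\ge r\Big[(1-\theta)c_0\delta N+\tfrac{1-c_0}2r+c_0\delta(n-n_1)\Big].\end{aligned}$$

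The right side is nonnegative, which gives the bound on $R$. Next, $\sqrt{2R}\le r+\delta n\le\delta N+(1+\lambda_+^{-1/2})r+\delta(n-n_1)$, which gives the bound on $Q_1$. Finally, $G\ge Q_1/\sqrt{D_1}\ge\sqrt{\lambda_+}\,Q_1/r$. ∎

**Lemma 5.4 (Cost of erasing the initialization).** Let $\kappa\ge0$. If $E=O(1/t)$ and $\Gamma(t)\le\kappa\log t+O(1)$, then $2\delta^2\kappa\ge1-p$.

*Proof.* Since $B\to\delta^2$, we have $\Lambda\le(\delta^2\kappa+o(1))\log t$. Lemma 5.1 gives $U=O(t)$. Hence $Z\ge t^{-2\delta^2\kappa-p-o(1)}$ by Lemma 5.2. On the other hand, $Z\le CE=O(1/t)$. ∎

### 5.2 Unknown Horizon

*Proof of the lower bounds in Theorem 3.1.* Suppose $\limsup tE<L<\infty$. Then $r=O(1/t)$. Applying Lemma 5.1 on dyadic intervals gives $\int_0^\infty\gamma^2R<\infty$, so $J$ is bounded. By Lemma 5.2, $D_1=o(1/t)$. By Lemma 5.3(b), $Q_1\le L/t$ for large $t$.

Now use (11) and $2\tau_1R\ge\sigma^2$. For large $t$,

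$$\tfrac d{dt}(tD_1)\ \ge\ -2L\gamma+\sigma^2t\gamma^2\ \ge\ 2L\gamma-\frac{4L^2}{\sigma^2t},$$

where the second step completes a square. Since $tD_1$ is bounded, integration gives $\Gamma(t)\le(2L/\sigma^2)\log t+O(1)$. Lemma 5.4 yields $4\delta^2L/\sigma^2\ge1-p$, and hence $L\ge C_\star$.

Next let $p>1$, and suppose $E=o(t^{-\zeta_0})$. We have $B/A=O(r)$, $U=O(t)$ and $\zeta_0>1$. Summing over dyadic intervals shows that $\Lambda(\infty)=\int(B/A)\,dU$ is finite. Lemma 5.2(b) then gives $r^2\ge c(t^{-1-b}+t^{-1-p})$. Thus $E\ge ct^{-\zeta_0}$, a contradiction. ∎

### 5.3 Known Horizon

*Proof of the lower bounds in Theorem 3.2.* Under Assumption 1, Lemma 5.1 gives $E(T)\ge cr(T)\ge ce^{-CT}$.

Under Assumption 2, we first show that $n\ge c$ for all times and all schedules. Let $f=\langle X,X^\star\rangle/N$. By (13), $0\le f\le n$. Also,

$$\dot f/\gamma\ \ge\ A\big(\|X^\star\|_K^2/N-n\big)-Bn.$$

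As $n\to0$, the right side tends to $\|X^\star\|_K(\|X^\star\|_K/N-c_0\delta)$. This limit is positive, because Cauchy–Schwarz gives $\delta_-\le c_0\|X^\star\|_K/N$.

Hence there is $\bar n\in(0,n(0))$ such that, whenever $n\le\bar n$, we have both $\dot f\ge c\gamma$ and $\dot n\ge-\gamma G\ge-C\gamma$. Suppose $n(t)<\bar n$, and let $s$ be the last earlier time at which $n=\bar n$. Then

$$n(t)\ge f(t)\ge c\big(\Gamma(t)-\Gamma(s)\big)\ge\tfrac cC\big(\bar n-n(t)\big),$$

which proves the claim.

By (9) it follows that $2\gamma^2R\ge c\dot\Lambda^2$. Cauchy–Schwarz now gives

$$J(T)\ge\frac cT\Big(\int_0^T\dot\Lambda(s)\,e^{-(\Lambda(T)-\Lambda(s))}ds\Big)^2=\frac cT\big(1-e^{-\Lambda(T)}\big)^2.$$

We may assume $r(T)\le1$, so that $U(T)\le CT$. Since $(1-e^{-\Lambda})^2+e^{-2\Lambda}\ge\frac12$, Lemma 5.2(b) gives $r(T)^2\ge c(T^{-1-b}+T^{-3-p})$. Therefore $E(T)\ge cT^{-\zeta}$. ∎

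### 5.4 SGD with Adaptive Learning Rates

Work under Assumption 1. We may assume $\operatorname{Tr}K>1$, since Theorem 3.3 is trivial otherwise. Lemma 5.3 and the bound $D_1\le r^2/\lambda_+$ apply to points of $\mathbb R^d$, taking $v=0$. Write $h_k=\gamma_k/d$, $E_k=E(X_k)$ and $\mathbb E_k=\mathbb E[\,\cdot\mid\mathcal F_k]$.

Given $\mathcal F_k$, decompose $a_{k+1}=z_kKY_k/r_k+a^\perp$, where $z_k=\langle Y_k,a_{k+1}\rangle/r_k$ is standard normal. The centered Gaussian vector $a^\perp$ is independent of $z_k$ and lies in the range of $K$. Its covariance is at most $K$ and has trace at least $\operatorname{Tr}K-1$. With $\ell_k=r_k|z_k|+\delta n_k$,

$$g_k=\ell_k\Big(|z_k|\frac{KY_k}{r_k}+\delta\frac{X_k}{n_k}\Big)+\ell_ks_ka^\perp,\qquad\xi_{k+1}=(1-\chi_k)\xi_k,\qquad\chi_k=\frac{h_k\delta\ell_k}{n_k}.\tag{15}$$

In particular, $\mathbb E_kg_k=\nabla R(X_k)$, $\mathbb E_k\ell_k^2=2R_k$ and $\mathbb E_k\chi_k=h_kB_k$. When $h_k>0$, the conditional laws of $a^\perp$ and $\chi_k$ have no atoms. By induction, almost surely $r_k>0$ and $\xi_k\ne0$ for all $k$.

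*Proof of Theorem 3.3.* Suppose the upper limit is less than $L<\infty$. Put $\hat\sigma^2=\delta^2N^2(\operatorname{Tr}K-1)$.

*Step 1: the steps have a small sum.* The last term of $g_k$ in (15) is uncorrelated with the rest and has conditional second moment at least $\hat\sigma^2$. Therefore

$$\mathbb E_kD_{1,k+1}-D_{1,k}\ \ge\ -2h_kQ_{1,k}+\hat\sigma^2h_k^2\ \ge\ \frac{\hat\sigma^2}2h_k^2-\frac{2Q_{1,k}^2}{\hat\sigma^2}.\tag{16}$$

We have $D_1\le CE^2$. For small $E$, Lemma 5.3(b) thus gives $Q_1\le E+CE^2$. For $E$ bounded away from zero, $Q_1\le\sqrt D\,G\le CE$. Hence $0\le Q_1\le E+CE^{3/2}$ everywhere.

It follows that $\mathbb EQ_{1,k}^2\le L^2/k^2$ and $\mathbb ED_{1,k}\le C/k^2$ for all $k$ beyond some $k_0$. Take expectations in (16), multiply by $k$, and sum over $k_0\le k\le m$. By summation by parts, the left side is at most $m\,\mathbb ED_{1,m+1}=o(1)$. Thus

$$\sum_{k=k_0}^mk\,\mathbb Eh_k^2\le\Big(\frac{4L^2}{\hat\sigma^4}+o(1)\Big)\log m.$$

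Summation over dyadic intervals and Cauchy–Schwarz give, respectively,

$$\sum_{k\ge k_0}\mathbb Eh_k^2<\infty\qquad\text{and}\qquad\mathbb E\sum_{k=k_0}^mh_k\le\Big(\frac{2L}{\hat\sigma^2}+o(1)\Big)\log m.\tag{17}$$

*Step 2: erasing $\xi_0$ requires a large sum.* Since $\sum_{k\ge k_0}\mathbb EE_k^2<\infty$, almost surely $E_k\to0$ and $n_k\to N$. By (17) and $r\le CE$, the sums $\sum h_k^2$ and $\sum h_kr_k|z_k|$ are almost surely finite.

Now $\chi_k=\delta^2h_k+\delta h_kr_k|z_k|/n_k$, and $\chi_k\ne1$. Almost surely, therefore,

$$\log Z_m=-2\delta^2\sum_{k_0\le k<m}h_k+O(1).$$

Along $m=2^j$, Markov's inequality and the Borel–Cantelli lemma give $Z_m\le CE_m\le m^{-1+o(1)}$ almost surely. Along this sequence,

$$\liminf_m\frac1{\log m}\sum_{k_0\le k<m}h_k\ge\frac1{2\delta^2}.$$

Fatou's lemma and (17) give $2L/\hat\sigma^2\ge1/(2\delta^2)$. That is, $L\ge\frac14N^2(\operatorname{Tr}K-1)$. ∎

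## A Schedules Attaining the Lower Bounds

By (6) and Lemma 5.3(a), every schedule satisfies

$$\dot D\le-c\gamma D+C\gamma^2(1+D).\tag{18}$$

Near the optimum we need a sharper estimate.

**Lemma A.1.** For each $\varepsilon>0$ there is $e_0>0$ with the following property. If $E\le e_0$, $r\le\bar r$ and $\gamma\le\bar\gamma$ on $[s,t]$, then

$$r(t)\le(1+\varepsilon)\sqrt{\theta^2\bar r^2+\frac{\sigma^2}{2\omega}\bar\gamma\bar r}\ +\ M_s\big(U(t)-U(s)\big).$$

*Proof.* For small $e_0$, Lemma 5.3(b) gives

$$\frac BA\le(1+\varepsilon)\frac{\delta^2\bar r}\omega,\qquad\frac{2\gamma R}A\le(1+\varepsilon)\frac{\delta^2N^2\bar\gamma\bar r}\omega.$$

In (12), the integral term of $y$ is at most $\sup(B/A)\,|X^\star|/\lambda$ in absolute value. Its $K$-norm is therefore at most $(1+\varepsilon)\theta\bar r$. The integral term of $v$ is at most $\frac12\sup(2\gamma R/A)$, so it contributes at most $(1+\varepsilon)\sigma^2\bar\gamma\bar r/(2\omega)$ to $r^2$.

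The terms carried over from time $s$, including $\xi$, have total $K$-norm at most $M_s(U(t)-U(s))$. Conclude by the triangle inequality and the subadditivity of the square root. ∎

### A.1 The Schedule $\kappa/(1+t)$

Let $\gamma=\kappa/(1+t)$ with $2\delta^2\kappa>(1-p)_+$. We show that $E/\gamma\to\sigma^2/2$. Letting $2\delta^2\kappa$ decrease to $(1-p)_+$ then proves that the infimum in Theorem 3.1 equals $C_\star$.

By (18), $D\to0$, and so $E\to0$. Moreover $J$ is bounded, and $e^{-\Lambda}\le(1+t)^{-\delta^2\kappa}$. Put

$$\rho=\frac r\gamma,\qquad\rho_\star=\frac{\sigma^2}{2\omega(1-\theta^2)}.$$

In (10) we have $w\ge\delta N/\rho$, so $r$ increases whenever $\rho$ is small. Since $\gamma$ decreases, $\inf\rho>0$.

*Upper limit.* Let $\bar\rho=\limsup\rho\in(0,\infty]$. Choose $t_j\to\infty$ such that $\rho(t_j)\to\bar\rho$ and $\sup_{[t_j/2,t_j]}\rho\le(1+o(1))\rho(t_j)$. If $\bar\rho=\infty$, record times of $\rho$ have this property. Write $r_j=r(t_j)$.

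Fix $\varepsilon\in(0,\frac12)$ and let $s_j=(1-\varepsilon)t_j$. On $[s_j,t_j]$ we have $\gamma\le\gamma(t_j)/(1-\varepsilon)$ and $r\le(1+o(1))r_j/(1-\varepsilon)$. Hence $u_j:=U(t_j)-U(s_j)\ge c\varepsilon/r_j$.

We claim that $M_{s_j}(u_j)=o(r_j)$. Under Assumption 1 this follows from Lemma 5.2(a). Under Assumption 2, Lemma 5.2(b) gives

$$M_{s_j}(u_j)^2/r_j^2\le C_\varepsilon\big(r_j^{b-1}+r_j^p+t_j^{-2\delta^2\kappa}r_j^{p-1}\big),$$

which tends to zero because $c/t_j\le r_j\to0$. Dividing the bound of Lemma A.1 by $r_j$ now gives

$$1\le\frac{1+\varepsilon}{1-\varepsilon}\sqrt{\theta^2+\frac{\sigma^2}{2\omega\bar\rho}}.$$

Letting $\varepsilon\to0$, we obtain $\bar\rho\le\rho_\star$.

*Lower limit.* Let $\underline\rho=\liminf\rho>0$. Since $\rho$ is bounded, $\dot U\ge c$ eventually. Apply (12) on $[t-\sqrt t,t]$ at a fixed $\lambda>0$. The terms carried over are $O(e^{-c\lambda\sqrt t})$, and the increment of $\Lambda$ tends to zero. Pointwise, therefore,

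$$\liminf\frac{-yX^\star}\gamma\ge\frac{\delta^2\underline\rho\,(X^\star)^2}{\omega\lambda},\qquad\liminf\frac v{\gamma^2}\ge\frac{\delta^2N^2\underline\rho}{2\omega}.\tag{19}$$

These bounds may be integrated. The sums are finite under Assumption 1, and Fatou's lemma applies under Assumption 2 by (13). We get $\underline\rho^2\ge\theta^2\underline\rho^2+\sigma^2\underline\rho/(2\omega)$, so $\underline\rho\ge\rho_\star$. Thus $\rho\to\rho_\star$.

*The excess risk.* The second bound in (19), together with $\|y\|_K^2\le r^2-\int\lambda v\,d\nu$, gives $\limsup\|y\|_K/\gamma\le\theta\rho_\star$. Combining this with (14) and the first bound in (19),

$$-\delta^2\langle y,X^\star\rangle/\gamma\to\theta^2\omega\rho_\star.$$

By Lemma 5.2, $D_1=o(1/t)$ and $Z=O(t^{-2\delta^2\kappa-p})=o(1/t)$. Lemma 5.3(b) now yields $E/\gamma\to\omega\rho_\star(1-\theta^2)=\sigma^2/2$. ∎

### A.2 Cooling Down

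The remaining schedules end with a phase in which $\gamma$ is proportional to $r$.

**Lemma A.2.** There are $\varepsilon_0,\bar D,c_1>0$ with the following property. Suppose $D(t_0)\le\bar D$ and $\gamma=\varepsilon_0r$ on $[t_0,\infty)$. Then $\dot U\ge c_1$ and $J\le J(t_0)+D(t_0)/\tau_1$ on this interval. Moreover, for $S>0$:

(a) Under Assumption 1, $r(t_0+S)\le Ce^{-cS}$.

(b) Let $\zeta'>0$. If $M_s(u)\le C_1u^{-\zeta'}$ for all $s\ge t_0$ and $0<u\le c_1S$, then $r(t_0+S)\le C_{\zeta'}C_1S^{-\zeta'}$.

*Proof.* Fix $\varepsilon$ with $(1+\varepsilon)\theta<1$. Choose $\bar D$ so that $D\le\bar D$ implies $E\le e_0$ and $Ar\ge\omega/2$. Then choose $\varepsilon_0$ so small that

$$q:=(1+\varepsilon)\sqrt{\theta^2+\sigma^2\varepsilon_0/(2\omega)}<1,$$

and so that $2\tau_1R\varepsilon_0\le(1-\theta)\omega$ whenever $D\le\bar D$.

In this region $2\tau_1R\gamma\le Q$, so (6) gives $\dot D\le-2\gamma^2\tau_1R$. Hence the solution stays in the region, and the bound on $J$ follows by integration. Also $\dot U=\varepsilon_0Ar\ge c_1:=\varepsilon_0\omega/2$.

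Let $\bar r(s)=\sup_{t\ge s}r(t)\le\sqrt{\bar D}$. For $s\ge t_0$ and $\Delta>0$, Lemma A.1 gives

$$\bar r(s+\Delta)\le q\,\bar r(s)+M_s(c_1\Delta).$$

For (a), iterate this with a fixed $\Delta$ such that $q+e^{-\lambda_+c_1\Delta}<1$. For (b), iterate it backward along the times $t_0+S/j$, $j\ge1$:

$$\bar r(t_0+S)\le C_1\sum_{j\ge1}q^{j-1}\Big(\frac{j(j+1)}{c_1S}\Big)^{\zeta'}.\qquad∎$$

*Proof of the upper bound in Theorem 3.2(a).* Use a small constant rate $\gamma_0$ on $[0,T/2]$. By (18), $D(T/2)\le\bar D$ for all large $T$. Then switch to $\gamma=\varepsilon_0r$. We obtain $Z(T)\le\|\xi_0\|^2e^{-\delta^2\gamma_0T}$ and $r(T)\le Ce^{-cT}$. Since $E\le C(r+r^2+Z)$, the claim follows. ∎

*Proof of the upper bound in Theorem 3.2(b).* Use $\gamma=\zeta/(\delta^2(1+t))$ on $[0,T/2]$. By Appendix A.1, $D(T/2)=O(1/T)$. Since $B\ge\delta^2$ and $\zeta>1$, on this interval

$$e^{-\Lambda(t)}\le(1+t)^{-\zeta},\qquad J(t)\le C\int_0^t\frac1{(1+s)^2}\Big(\frac{1+s}{1+t}\Big)^{2\zeta}ds\le\frac C{1+t}.$$

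Then switch to $\gamma=\varepsilon_0r$. From time $T/2$ on, $J\le C/T$ and $e^{-\Lambda}\le CT^{-\zeta}$.

For $s\ge T/2$, Lemma 5.2(b) gives $M_s(u)\le Cu^{-\zeta}$ when $1\le u\le c_1T$. For $u\le1$ the same bound follows from $M_s\le r(s)$. By Lemma A.2(b), $r(T)\le CT^{-\zeta}$. Finally, $D_1(T)=o(r(T))$ and $Z(T)\le CT^{-2\zeta}$, so $E(T)\le CT^{-\zeta}$. ∎

*Proof of the upper bound in Theorem 3.1 for $p>1$.* Use $\gamma=1/(1+t)$ until $D\le\bar D$, and $\gamma=\varepsilon_0r$ from then on. Then $J$ is bounded, so $M_s(u)\le Cu^{-\zeta_0}$. Lemma A.2(b) gives $r=O(t^{-\zeta_0})$. Also $D_1=o(r)$ and $Z=O(t^{-p})$, where $p\ge\zeta_0$. ∎

## B Polyak Stepsize

*Proof of Theorem 4.1.* Under this rule, $\gamma=Q/(2\tau_1R)\le Q/\sigma^2$ and

$$\dot D=-\frac{Q^2}{2\tau_1R}\ge-\frac{Q^2}{\sigma^2}.\tag{20}$$

Let $l=\limsup tE/(\tau_1N^2)$ and $\mu_\star=(1-p)/2$. The first claim says that $l\ge\mu_\star-\mu_\star^2/2$. Suppose this fails, and choose $\mu\in(0,\mu_\star)$ with $l<\mu-\mu^2/2$.

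Set $f=\delta^4tD/\sigma^2$ and $q=\delta^2tQ/\sigma^2$. By Lemma 5.3(b) and (14), $\limsup f\le2l<1$, and $q\le\mu-\mu^2/2+f/2$ for large $t$. For such $t$, (20) gives

$$t\dot f\ \ge\ f-q^2\ \ge\ \tfrac14(f-\mu^2)\big((2-\mu)^2-f\big).$$

If $f>\mu^2$ at such a time, then $\liminf f\ge(2-\mu)^2>1$, which is impossible. Hence $f\le\mu^2$ and $q\le\mu$ eventually, so that $\gamma\le\mu/(\delta^2t)$. Lemma 5.4 gives $2\mu\ge1-p$, a contradiction.

Now suppose Assumption 1 holds. By (20) and $Q\ge cD$, we have $D\to0$. Here $Q=Q_1+BZ$, so (11) becomes $\dot D_1=\gamma(BZ-Q_1)$. Also $\dot Z=-2\gamma BZ$. Thus

$$\frac d{dt}\frac{D_1}{Z^2}=\frac\gamma{Z^2}\big(BZ-Q_1+4BD_1\big).$$

Lemma 5.3(c) gives $Q_1\ge c\sqrt{D_1}$. For large $t$, the right side is therefore negative whenever $\sqrt{D_1}/Z$ exceeds a fixed constant.

It follows that $r\le\sqrt{D_1}\le CZ$, and so $E\asymp Q\asymp D$. By (20), $\frac d{dt}(1/D)\asymp1$. Hence $E\asymp1/t$. ∎

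*Proof of Proposition 4.3.* Deleting the components $\xi$ and $\sqrt v$ does not increase $r$ or $n$, so $\bar X$ has neither component. The directional derivatives of $R$ in a direction $W$, at $X^\star$ and at $0$ respectively, are

$$c_0\delta N\|W\|_K+\delta^2\langle W,X^\star\rangle\qquad\text{and}\qquad c_0\delta\|X^\star\|_K\|W\|-\langle KX^\star,W\rangle.$$

Put $\hat D=\|X-\bar X\|^2$ and $\hat Q=\langle X-\bar X,\nabla R\rangle$. By (6), every schedule has $\frac d{dt}\hat D\ge-\hat Q^2/(2\tau_1R)$, with equality for the Polyak stepsize.

In case (a), each directional derivative is negative for some $W$. Hence $\bar X\notin\{0,X^\star\}$, and $R$ is smooth near $\bar X$. Together with (9), this gives $G\le C\sqrt{\hat D}$ everywhere. By strong convexity, $c\hat D\le E\le\hat Q\le C\hat D$. Therefore $\frac d{dt}(1/\hat D)\le C$ for every schedule, and $\frac d{dt}(1/\hat D)\ge c$ for the Polyak stepsize.

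In case (b), the directional derivative at $0$ is at least $c\|W\|$. Hence $\bar X=0$ and $\hat Q\ge E\ge cn$, while $E\le Cn$ on bounded sets. The Polyak stepsize gives $\frac d{dt}n^2\le-cn^2$. The lower bound follows from Lemma 5.1. ∎

## C Line Search

*Proof of Theorem 4.2(a).* By (7) and Lemma 5.3(c), $\dot R=-\frac12\gamma G^2\le-c\gamma R$. Hence

$$\int_0^\infty\gamma\sqrt R\,dt\le C\sqrt{R(X_0)}.$$

By (9), $\|\dot\xi\|=\gamma B\|\xi\|\le\gamma\delta\sqrt{2R}$, which gives the bound on $\xi$.

The display also shows that $\Gamma(\infty)<\infty$. If $E\to0$, then $B$ is bounded, so $\Lambda(\infty)<\infty$ and $Z\not\to0$. This contradicts $Z\le CE$. Since $E$ decreases, its limit is positive. ∎

*Proof of Theorem 4.2(b).* Fix $X=X_k$ and let $H=AK+BI$. For any point $X'$, the inequality $2r'n'\le r'^2n/r+n'^2r/n$ gives

$$R(X')\le\tfrac12(Ar'^2+Bn'^2)=R(X)+\langle\nabla R(X),X'-X\rangle+\tfrac12\|X'-X\|_H^2.\tag{21}$$

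Gaussian moments give $\mathbb E_k[\ell_k^2z_k^2]\le3\,\mathbb E_k\ell_k^2$, and hence $\mathbb E_k[\ell_k^2(|z_k|+\delta)^2]\le16R_k$. Also $\|H\|_{\rm op}=A+B\le\operatorname{Tr}(HK)/\operatorname{Tr}K^2$. By (15) and $\operatorname{Tr}K^2\ge16$,

$$\mathbb E_k\|g_k\|_H^2\le2R_k\operatorname{Tr}(HK)+16R_k\|H\|_{\rm op}\le3R_k\operatorname{Tr}(HK).$$

Exact line search takes $h_k=G_k^2/(2R_k\operatorname{Tr}(HK))$. So (21) yields

$$\mathbb E_kR_{k+1}\le R_k-\tfrac14h_kG_k^2.$$

In particular, $R_k$ converges almost surely. By Jensen's inequality and Lemma 5.3(c), $\mathbb E_k\sqrt{R_{k+1}}\le(1-ch_k)\sqrt{R_k}$. Therefore

$$\mathbb E\sum_kh_k\sqrt{R_k}\le C\sqrt{R(X_0)}.$$

Since $\mathbb E_k\|\xi_{k+1}-\xi_k\|\le h_kB_kn_k\le\delta h_k\sqrt{2R_k}$, the bound on $\xi_k$ follows.

It also follows that $\sum h_k<\infty$ almost surely. On the event $\{E_k\to0\}$ the sequence $B_k$ is bounded, so $\sum\mathbb E_k\chi_k<\infty$. Almost surely on this event, $\sum\chi_k<\infty$. No $\chi_k$ equals $1$, so $\xi_k$ has a nonzero limit, which contradicts $E_k\to0$. Thus the event has probability zero. ∎

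*Proof of Theorem 4.2(c).* Suppose $E=o(t^{-1/2})$. By (7) and (8), for large $t$,

$$\dot E=-\gamma^2R(A\tau_2+B\tau_1)\le-c\gamma^2/r.$$

Since $r\le CE$ and $E$ decreases,

$$\Big(\int_t^{2t}\gamma\Big)^2\le\int_t^{2t}\frac{\gamma^2}r\ \int_t^{2t}r\ \le\ CtE(t)^2=o(1).$$

Thus $\Gamma=o(\log t)$, and so $\Lambda=o(\log t)$.

By Lemma 5.2(b), for large $t$,

$$\frac{d\Lambda}{dU}=\frac BA\ge cr\ge ce^{-\Lambda}(1+U)^{-(1+p)/2}.$$

Integrating gives $(1+U)^{(1-p)/2}\le Ce^\Lambda=t^{o(1)}$. Hence $E\ge cZ\ge ce^{-2\Lambda}(1+U)^{-p}=t^{-o(1)}$, a contradiction. ∎
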